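# Optimal Design from Repeated Measurements: How Many Scans Are Needed to Compare Pipelines on Every Task

Claude

*Autonomous unpublished manuscript*

## I Introduction

A reference dataset is acquired and pre-processed long before most of its uses are known. Wang et al. [1] proposed making these design decisions from a pilot study in which each subject is measured several times and no outcome is recorded. Their criterion, now called discriminability [2, 3], is the probability that a measurement is closer to a repeat from the same subject than to a measurement of another subject. Under independent additive noise, they bound the Bayes error by an expression that decreases with this criterion. Behind their work lies a more basic question. How much can an unlabeled pilot say about which design is better for every downstream task?

Existing results answer only parts of this question. An upper bound on the error of each design does not order the designs, and the most reliable connectomes need not be the most predictive [4]. The comparison of experiments due to Blackwell and Le Cam [5, 6] provides the right order, and has been applied to learned features [7, 8]. It is defined through the law of a measurement given the true state, which a pilot never observes. Two repeats are known to identify certain quadratic quantities, such as the spectral subspaces of self-supervised learning [9] and the loss from compression for one specified target [10]. When each measurement is a single coin toss, $s$ repeats determine the population to within order $1/s$ [11, 12]. For general measurements and outcomes with $K$ classes, the conditioning arguments behind finite de Finetti theorems [13, 14] give order $\sqrt{(\log K)/s}$.

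We answer the question with no metric, no noise model and no restriction on dimension. Two repeats decide whether one design is at least as good as another on every classification task. With $s$ repeats, the worst-case difference in Bayes error is determined to within order $1/s$, for any number of classes. This gives a rule for choosing a design whose regret is within order $1/s$ of the best possible, and no rule improves on that order. We then ask how well the pilot determines the downstream problems themselves, so that all losses and all analyses are covered. The answer is of order $K^{1/4}/s$ until $K$ is about $s^2$, and of order $\sqrt{(\log K)/s}$ beyond that point. To our knowledge, neither the $1/s$ guarantee in this generality nor the fourth-root law was known.

## II Results

### II.A Illustrative Example

Let the true state $(V_1,V_2)$ be standard normal in the plane. Design $A$ reports $V_1$. Design $B$ reports $V_1$, $V_2$ and a fresh normal nuisance variable. With Euclidean distance, $A$ has perfect discriminability and $B$ does not. Yet $B$ is never worse than $A$, and for the outcome $\operatorname{sign}V_2$ their Bayes errors are $0$ and $1/2$.

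A pilot can still detect this. Every classifier built on $A$ can be imitated using $B$. The classifier $\operatorname{sign}V_2$ cannot be imitated using $A$, and its disagreement with any imitation recurs when the subject is measured again. This suggests measuring the reliability of the *disagreement between two designs*.

### II.B Problem Statement

A *population* consists of a random state $V$ and a law $p_V$ for the raw data of one session. Given $V$, the sessions $W_1,W_2,\dots$ are independent with law $p_V$. All spaces are standard Borel. A *design* $\psi$ is a measurable map taking $W_t$ to processed data $X_t^\psi$. If the designs differ in acquisition, a session contains one acquisition of each kind. The *pilot law* is the law of $(W_1,\dots,W_s)$. It is everything that can be learned from unlimited subjects measured $s$ times each.

A *task* is a label $Y\in[K]=\{1,\dots,K\}$ that is independent of the sessions given $V$. Let $L_\psi(Y)$ be the Bayes error for predicting $Y$ from $X_1^\psi$. For designs in an arbitrary family $\Psi$, define

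$$
\Delta(A,B)=\sup_Y\,[L_A(Y)-L_B(Y)],\qquad \operatorname{Reg}(\psi)=\sup_{\psi'\in\Psi}\Delta(\psi,\psi').
$$

The supremum over $Y$ includes every finite $K$. We write $\Delta_K$ when $K$ is fixed. The regret $\operatorname{Reg}(\psi)$ is the most accuracy that any future analyst loses because $\psi$ was chosen instead of the best design for their own task. The design problem is to minimize it using only the pilot law.

### II.C Proposed Solution

Let $f$ and $g$ be randomized classifiers into $[K]$ for designs $A$ and $B$, with fresh randomization in each session. Put

$$
Z_t=\big(f(X_t^A),g(X_t^B)\big),\qquad h(i,j)=e_j-e_i\in\mathbb R^K .
$$

The vector $h(Z_t)$ records their disagreement in session $t$. With two sessions, our criterion is

$$
Q(A,B)=\sup_K\,\sup_g\,\inf_f\ \mathbb E\langle h(Z_1),h(Z_2)\rangle .
$$

With $s$ sessions, it is

$$
R_s(A,B)=\sup_K\,\sup_g\,\inf_f\ \mathbb E\,\Phi_{K,s}(Z_1,\dots,Z_s).
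$$

The kernels $\Phi_{K,s}$ are constructed in the appendix and depend only on $K$ and $s$. Both criteria are therefore functions of the pilot law.

Let $E_s$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $s$. We have $E_1=1/2$ and $E_2=1/8$, and Bernstein [15] proved that $sE_s$ converges to a constant, approximately $0.28$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) In every population, $\Delta(A,B)\le\sqrt{Q(A,B)}$. Moreover, $A$ is at least as accurate as $B$ on every task if and only if $Q(A,B)=0$.*

*(b) In every population and for every $s$,*
$$|R_s(A,B)-\Delta(A,B)|\le C/s .$$
*Any design $\psi_s$ that minimizes $\sup_{\psi'}R_s(\psi,\psi')$ satisfies*
$$\operatorname{Reg}(\psi_s)\le\inf_{\psi\in\Psi}\operatorname{Reg}(\psi)+2C/s .$$

*(c) For every $s$, there are two populations with the same pilot law, and two designs with binary outputs, for which the following holds. Every estimate of $\Delta(A,B)$ from the pilot law errs by at least $E_s/2$ in one of the populations. Every selection rule, even a randomized one, has expected excess regret at least $E_s/2$ in one of them.*

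Thus order $1/\varepsilon$ sessions per subject are necessary and sufficient to solve the design problem to accuracy $\varepsilon$.

### II.D Estimator

For a pilot with $n$ subjects, fix $K$ and give each design a finite set of classifiers, with $N$ classifiers in total. Replace the Bayes error by the least error within the design's set, and define regret over $K$-class tasks. If the designs have finitely many outputs, we may take all classifiers and so recover the Bayes error.

Define $\hat R_s$ as $R_s$ for this $K$, with $f$ and $g$ ranging over mixtures of the permitted classifiers and the pilot law replaced by its empirical version. Let $\hat\psi$ minimize $\max_{\psi'}\hat R_s(\psi,\psi')$.

**Corollary 1.** *For an absolute constant $C$,*
$$
\mathbb E\operatorname{Reg}(\hat\psi)\le\min_\psi\operatorname{Reg}(\psi)+\frac Cs+C(2e)^s\sqrt{\frac{s\log(2N)}{n}} .
$$

### II.E Arbitrary Downstream Analyses

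Future analysts may use other losses, or may report lists and rankings instead of single labels. The risk of any such analysis is determined by the joint law of $(W_1,Y)$. Let $\mathcal T_K$ be the set of these joint laws as $Y$ ranges over the $K$-class tasks of a population. Define the *resolution* of the pilot by

$$
\rho(K,s)=\sup\ \sup_{P\in\mathcal T_K}\ \inf_{P'\in\mathcal T'_K}\operatorname{TV}(P,P').
$$

The outer supremum is over all pairs of populations with the same pilot law, on any session space. For such a pair, each task in one population has a counterpart in the other. The two tasks have the same risk to within essentially $\rho(K,s)$, simultaneously for every design, decision rule and loss with values in $[0,1]$.

**Theorem 2.** *We have $\rho(2,s)=E_s$. For all $K\ge2$ and $s\ge1$,*
$$
\rho(K,s)\le C\min\left\{\frac{K^{1/4}}{s},\ \sqrt{\frac{\log K}{s}},\ 1\right\}
$$
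*with an absolute constant $C$. For every $\delta\in(0,1]$, the reverse inequality holds with a constant $c_\delta>0$ whenever $K\le s^{2-\delta}$ or $K\ge s^{2+\delta}$.*

Since $\rho$ is nondecreasing in $K$, it follows that $\rho=s^{-1/2+o(1)}$ in the remaining window $K=s^{2+o(1)}$. For fixed $s$ and sufficiently large $K$, the resolution exceeds an absolute constant. No finite pilot therefore determines all tasks, even though Theorem 1 compares designs over all of them.

## III Discussion

**Summary.** Unlabeled repeats suffice to choose a design of nearly minimal worst-case regret, and the price of having only $s$ repeats is of order $1/s$. Determining the downstream problems themselves is harder by a factor of $K^{1/4}$, up to a transition at $K\approx s^2$.

**Recommendations.**

- Evaluate competing designs on the same subjects, since the criteria use their joint law.
- Use two sessions to ask whether one design dominates another.
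- Use more sessions when no design dominates and the size of the trade-off matters. Additional subjects cannot replace them.

**Next Steps.** We have not determined $\rho$ up to constants in the transition window. Corollary 1 needs a number of subjects exponential in $s$, and we do not claim that this dependence is optimal; see [12] for the corresponding trade-off with coins. We have also not addressed efficient computation of the criteria, or session effects that violate conditional independence.

## A Theoretical Analysis

### A.1 Reduction to the Largest Mean

A *polynomial of degree $s$* in a probability law $p$ is a function $F(p)=\int\Phi\,dp^{\otimes s}$ with a bounded measurable kernel $\Phi$. Lower degrees are included. For such an $F$, the pilot law determines $\mathbb E F(p_V)$. If $\Phi$ is taken symmetric, the polarization identity gives

$$
s!\,\Phi(w_1,\dots,w_s)=\sum_{\emptyset\ne S\subseteq[s]}(-1)^{s-|S|}|S|^s\,F\Big(\frac1{|S|}\sum_{t\in S}\delta_{w_t}\Big).
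$$

Hence

$$
\sup|\Phi|\le(2e)^s\sup|F|. \tag{1}
$$

For a map $h$ into $[-1,1]^K$, let $M(p)=\max_k\int h_k\,dp$. Both theorems reduce to approximating $M$ by polynomials.

**Lemma 1.** *With $m(V)=\mathbb E[h(Z_1)\mid V]$ as in Section II.C,*
$$\Delta_K(A,B)=\sup_g\inf_f\mathbb E\max_k m_k(V).$$

Let $b(K,s)=\min_F\sup_p|F(p)-M(p)|$, where $F$ has degree $s$, $p$ ranges over all laws on $\{0,1\}^K$, and $h$ is the identity. The coordinates may be arbitrarily dependent. Appending zero coordinates shows that $b$ is nondecreasing in $K$.

**Lemma 2.** *$\rho(K,s)=2b(K,s)$, and $b(2,s)=E_s/2$.*

### A.2 Upper Bounds

The first tool reproduces certain expectations over $N$ samples using only about $\sqrt N$ samples. It extends the approximation of $x^N$ by Newman and Rivlin [16] to complex linear functionals of an arbitrary law. The Möbius substitution in its proof was suggested by quantum mean estimation [17], and the summation method is Babenko's [18].

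**Lemma 3.** *Let $\lambda$ be a measurable complex function with $|\lambda-\frac12|\le\frac12$. For all $N,s\ge1$, there is a complex polynomial of degree $s$ that is within $e^{-s^2/(2N)}$ of $(\int\lambda\,dp)^N$ for every $p$.*

A *$(\tau,\varepsilon)$-test* is a polynomial $T$ with $0\le T(p)\le1$ for all $p$. It is *correct at $p$* if

$$
M(p)\le\tau+\varepsilon\ \Rightarrow\ T(p)\le\tfrac13,\qquad
\tau+2\varepsilon\le M(p)\le\tau+3\varepsilon\ \Rightarrow\ T(p)\ge\tfrac23 .
$$

We regard $T(p)$ as the bias of a coin. Suppose a finite procedure adaptively tosses such coins and draws samples, a sample counting as degree one. Its expected output is a polynomial whose degree is at most the largest total degree along a path.

**Lemma 4.** *For $0<\varepsilon\le v\le1$, there is a $(\tau,\varepsilon)$-test of degree at most $CK^{1/4}\sqrt v/\varepsilon$ that is correct whenever $\max_k\int h_k^2\,dp\le v$.*

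The proof combines Lemma 3 with a polynomial form of the search recursion of Høyer, Mosca and de Wolf [19]. For disagreement vectors, few coordinates can have large variance, and this removes the dependence on $K$.

**Lemma 5.** *Let $h(i,j)=e_j-e_i$ on $[K]^2$. For $\tau\ge0$ and $0<\varepsilon\le1/3$, there is a $(\tau,\varepsilon)$-test of degree at most $C/\varepsilon$ that is correct for every $p$.*

Lemma 5 parallels variable-time search [20] and the quantum estimation of a probability vector with $\tilde O(1/\varepsilon)$ queries [21].

**Lemma 6.** *Suppose $0\le M\le1$ and $D\ge1$. Suppose that, for all $\tau\ge0$ and $0<\varepsilon\le1/3$, there is a $(\tau,\varepsilon)$-test of degree at most $D/\varepsilon$ that is correct for every $p$. Then some polynomial of degree $s$ is uniformly within $CD/s$ of $M$.*

### A.3 Lower Bounds

Fix $\delta\in(0,1]$.

**Lemma 7.** *If $K\ge s^{2+\delta}$, then $b(K,s)\ge c_\delta\min\{1,\sqrt{(\log K)/s}\}$.*

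**Lemma 8.** *If $2\le K\le s^{2-\delta}$, then $b(K,s)\ge c_\delta K^{1/4}/s$.*

Both proofs raise a random fraction $t$ of the means. The expected maximum then changes substantially over a very short interval of $t$, which a polynomial of low degree cannot do. This last step follows the argument of Nisan and Szegedy [22] for the OR function. The main work is to show that the dependence on $t$ has low degree. We use the classical Markov and Bernstein inequalities [23].

## B Proof of Lemmas

We use the following minimax theorem [24]. Suppose a function on a product of two convex sets is affine in each variable, and is continuous in one variable, which ranges over a compact set. Then its supremum and infimum may be exchanged. Tasks correspond to functions $\eta(V)=(\mathbb P[Y=k\mid V])_{k\le K}$, and these form a weak-* compact convex subset of $(L^\infty)^K$.

*Proof of Lemma 1.* The accuracy of $g$ minus that of $f$ is $\mathbb E\langle\eta,m\rangle$. Hence
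$$\Delta_K=\sup_g\sup_\eta\inf_f\mathbb E\langle\eta,m\rangle .$$
Exchange $\sup_\eta$ and $\inf_f$, and then maximize over $\eta$ pointwise. □

*Proof of Lemma 2.* Take two populations with the same pilot law, and a task $\eta$ in the first. For a function $h$ of the session with values in $[0,1]^K$, put $m(V)=\int h\,dp_V$. By the minimax theorem,

$$
\inf_{\eta'}\operatorname{TV}(P,P')=\sup_h\inf_{\eta'}\big[\mathbb E\langle\eta,m\rangle-\mathbb E'\langle\eta',m\rangle\big]
\le\sup_h\big[\mathbb E\max_km_k-\mathbb E'\max_km_k\big].
$$

Convert each session into $K$ random bits with means $h_k(W)$. The best polynomial in the law of these bits has the same expectation in both populations. The right side is therefore at most $2b$.

Conversely, the Hahn–Banach and Riesz theorems give a signed measure of norm one on the laws on $\{0,1\}^K$ that annihilates polynomials of degree $s$ and integrates $M$ to $b$. It has total mass zero, so it is half the difference of two probability measures. These are populations with the same pilot law and $\mathbb EM-\mathbb E'M=2b$. In the first, let $Y$ be a coordinate of largest mean. The event that coordinate $Y$ of $W_1$ equals one has probability $\mathbb EM$. For every task in the second population, it has probability at most $\mathbb E'M$. Hence $\rho\ge2b$.

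The identity $\max(m_1,m_2)=(m_1+m_2+|m_1-m_2|)/2$ gives $b(2,s)\le E_s/2$. Restricting to laws on $\{(1,0),(0,1)\}$ gives the reverse inequality. □

*Proof of Lemma 3.* Put $n=s+1$, $\gamma=n/N$, $r=e^{-\gamma}$ and

$$
\omega(z)=\frac{z+r}{1+rz}\,\cosh\gamma .
$$

Then $|\omega|\le\cosh\gamma$ on the closed unit disc. Since $\omega(-r)=0$ and $\omega(r)=1$, the map $\omega$ takes $\{|z|\le r\}$ onto $\{|z-\frac12|\le\frac12\}$. So $\lambda=\omega(r\zeta)$ for a measurable function $\zeta$ with $|\zeta|\le1$. Define

$$
\Gamma(z)=\Big(\int\omega(z\zeta)\,dp\Big)^N=\sum_{j\ge0}a_j(p)z^j .
$$

The quantity to be approximated is $\Gamma(r)$. The constant term $\omega(0)$ of the integral does not depend on $p$. Thus $a_j$ is a fixed linear combination of products of at most $j$ integrals $\int\zeta^l\,dp$, and has degree $j$. With $P_r$ the Poisson kernel,

$$
\Gamma(r)-\sum_{j<n}a_jr^j\big(1-r^{2(n-j)}\big)
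=r^n\sum_{j\ge0}a_jr^{|j-n|}
=r^n\int_0^{2\pi}\Gamma(e^{\mathrm i\theta})e^{-\mathrm in\theta}P_r(\theta)\frac{d\theta}{2\pi}.
$$

The modulus is at most $r^n\cosh^N\gamma\le e^{-n\gamma+N\gamma^2/2}=e^{-n^2/(2N)}$. □

*Proof of Lemma 4.* We construct a statistic that uses too many samples, bound its Fourier norm, and then apply Lemma 3.

**The statistic.** Let $J\ge1$ be least with $9^{J-1}\ge K$. For $i\le J$, take independent batches of $N_i=\lceil C_0iv/\varepsilon^2\rceil$ samples. Let $X_i\in\mathbb R^K$ be the batch average of $2\pi h(W)$, where $\pi$ is an independent fair bit for each sample. For a large absolute $C_0$, Bernstein's concentration inequality gives, under the variance hypothesis,

$$
\mathbb P\Big(\Big|X_{ik}-\int h_k\,dp\Big|>\varepsilon/3\Big)\le100^{-i}.
$$

Let $\beta$ be the trapezoid function equal to one on $[\tau+5\varepsilon/3,\tau+10\varepsilon/3]$ and to zero outside $[\tau+4\varepsilon/3,\tau+11\varepsilon/3]$. Starting from $S_0=a_1=1$, define

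$$
S_i=\frac1K\sum_k\prod_{l\le i}\beta(X_{lk}),\qquad u_i=a_iS_i,\qquad a_{i+1}=a_i(3-4u_i)^2,
$$
$$
\varphi=1-\prod_{i\le J}(1-u_i).
$$

The map $u\mapsto u(3-4u)^2$ preserves $[0,1]$, and $S_i$ is nonincreasing. By induction, $0\le u_i\le a_iS_{i-1}\le1$ and $a_i\le9^{i-1}$. In particular, $0\le\varphi\le1$.

If $M\le\tau+\varepsilon$, then $\mathbb ES_i\le100^{-i}$, so $\mathbb E\varphi\le\sum_i9^{i-1}100^{-i}\le1/91$.

Suppose instead that $\tau+2\varepsilon\le M\le\tau+3\varepsilon$. With probability at least $98/99$, a maximizing coordinate gives $S_J\ge1/K$. On this event $\sum_iu_i>1/8$. Otherwise we would have $a_J\ge9^{J-1}(1-\frac83\sum_iu_i)\ge2K/3$, and hence $u_J\ge2/3$, a contradiction. Therefore
$$\mathbb E\varphi\ge\tfrac{98}{99}(1-e^{-1/8})>0.11 .$$

**The Fourier norm.** For a function $\int e^{\mathrm i\langle\xi,x\rangle}d\nu(\xi)$, let $\|\cdot\|_*$ denote the total variation norm of the unique representing measure $\nu$. This norm is submultiplicative, and fixing some variables does not increase it. It is invariant under translation and dilation, so $\beta_0=\|\beta\|_*\ge1$ is a finite absolute constant.

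Fix $X_1,\dots,X_{i-1}$. For $l\ge i$,
$$\|a_iS_l\|_*\le a_iS_{i-1}\beta_0^{l-i+1}\le\beta_0^{l-i+1}.$$
Let $n_i=1$ and $n_{l+1}=49\beta_0^{2(l-i+1)}n_l^3$. By induction,

$$
\Big\|\prod_{i\le j<l}(3-4u_j)^2\Big\|_*\le n_l,\qquad\|u_l\|_*\le n_l\beta_0^{l-i+1}.
$$

The recursion gives $\log n_l\le C3^{l-i}$. Whatever the fixed values, it follows that

$$
\|\varphi\|_*\le\exp(C_13^{J-i})\quad\text{as a function of }X_i,\dots,X_J. \tag{2}
$$

**Reducing the degree.** The characteristic function of $X_i$ is

$$
\chi_i(\xi)=\Big(\int\frac{1+e^{2\mathrm i\langle\xi,h\rangle/N_i}}2\,dp\Big)^{N_i}.
$$

Put $\eta_i=\frac1{200}4^{-(J-i)}\exp(-C_13^{J-i})$. Lemma 3 gives a polynomial $q_i(\xi)$ in $p$ with $|q_i-\chi_i|\le\eta_i$, of degree at most $C\sqrt{N_i3^{J-i}}$. By construction, its kernel is bounded and measurable jointly in $\xi$ and the samples.

Let $\nu$ represent $\varphi$, and set $\tilde T=\int\prod_iq_i(\xi_i)\,d\nu$. Since $3^J\le9\sqrt K$, this polynomial has degree at most

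$$
C\sum_{i\le J}\sqrt{N_i3^{J-i}}\le C'K^{1/4}\sqrt v/\varepsilon .
$$

Expand $\prod_iq_i-\prod_i\chi_i$ according to the nonempty set $I$ of factors equal to $q_i-\chi_i$. Integrating the factors $\chi_i$ with $i\notin I$ amounts to fixing those batches and then averaging over them. By (2), a term with $\min I=i$ therefore contributes at most $\eta_i\exp(C_13^{J-i})$. There are $2^{J-i}$ such sets. Summing gives $|\tilde T-\mathbb E\varphi|\le0.01$ for every $p$, whether or not the variance hypothesis holds.

Thus $(\operatorname{Re}\tilde T+0.01)/1.02$ always lies in $[0,1]$. It is below $0.04$ in the first case above and exceeds $0.1$ in the second. Thresholding a constant number of tosses gives the test. □

*Proof of Lemma 5.* Draw a label by sampling a pair from $p$ and choosing one of its entries at random. Let $w_k$ be the probability of label $k$. Then $\int h_k\,dp\le\int h_k^2\,dp\le2w_k$.

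Draw $n=\lceil3/\varepsilon\rceil$ labels. For $i\ge0$ with $2^i\le n$, let $G_i$ be the set of labels that first appear at a time in $[2^i,2^{i+1})$. Then $|G_i|\le2^i$. Put $v_i=\min\{1,C_22^{-3i/4}\}$, which is at least $\varepsilon$ if $C_2\ge4$.

Suppose some $k\in G_i$ has $\int h_k^2\,dp>v_i$. Then $v_i<1$, so $i\ge1$. Also $w_k>v_i/2$, and $k$ was missed in the first $2^i-1$ draws. At most $2/v_i$ labels have such a weight. The probability that this happens for any $i$ is at most

$$
\sum_{i\ge1}\frac{2}{C_2}2^{3i/4}\exp\big(-C_22^{i/4}/4\big),
$$

which is below $1/10$ for a large absolute $C_2$.

Apply Lemma 4 to each nonempty $G_i$ with parameter $v_i$. A majority of $O(i+1)$ tosses reduces its error probability to $2^{-i}/20$. Answer yes if any group does.

If $M\le\tau+\varepsilon$, the answer is wrong with probability at most $2/10$. If $\tau+2\varepsilon\le M\le\tau+3\varepsilon$, a maximizing label has $w_k\ge\varepsilon$. It is missed with probability at most $e^{-3}$, so the total error probability is at most $3/10$. The degree is at most

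$$
n+\frac C\varepsilon\sum_{i\ge0}(i+1)2^{i/4}2^{-3i/8}\le\frac{C'}\varepsilon .\qquad\square
$$

*Proof of Lemma 6.* Start with the interval $[0,1]$. At stage $r=0,\dots,R-1$, the current interval is $[\tau,\tau+3\varepsilon]$ with $3\varepsilon=(2/3)^r$. Take a majority of $O(R-r)$ tosses of the test. Keep the upper two thirds if the answer is yes, and the lower two thirds otherwise.

If the interval contains $M$, this step loses $M$ with probability at most $3^{-(R-r)}$. The final left endpoint therefore has mean absolute error at most

$$
(2/3)^R+\sum_{r<R}(2/3)^r3^{-(R-r)}\le2(2/3)^R.
$$

Its expectation is a polynomial of degree at most $CD\sum_{r<R}(R-r)(3/2)^r\le C'D(3/2)^R$. Take the largest $R$ for which this last bound is at most $s$, or $R=0$ if there is none. □

**Preliminaries for Lemmas 7 and 8.** Constants may now depend on $\delta$. For bounded $K$, both lemmas follow from $b(K,s)\ge E_s/2$, because $s$ is then also bounded in Lemma 7. So we assume that $K$ is large.

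Put $k=K-1$. Let $F$ attain $b=b(K,s)$, and note that $b\le1/2$. For $\theta\in\mathbb R^k$, let $p_\theta$ have independent coordinates with means $(1+\sin\theta_j)/2$ and a last coordinate with mean $1/2$. The function $u(\theta)=2F(p_\theta)-1$ satisfies $|u|\le2$ and

$$
\big|u(\theta)-\max_j(\sin\theta_j)_+\big|\le2b. \tag{3}
$$

Since $F$ is bounded on all laws, including those with dependent coordinates, (1) shows that $2F-1$ has a kernel bounded by $e^{3s}$.

For a signed measure $\sigma$ on $\mathbb R$, let $\|\sigma\|$ be its total variation norm. Let $\|\sigma\|_s$ be the total variation norm of the $\sigma$-mixture of the laws of $s$ independent Bernoulli$((1+\sin\theta)/2)$ trials. For a probability measure $\mu$, consider

$$
\int u\,d\Big(\mu+\sum_jt_j\sigma_j\Big)^{\otimes k}.
$$

Expanding the product and using the kernel bound shows that the coefficient of $\prod_jt_j^{a_j}$ has modulus at most

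$$
e^{3s}\prod_j\big(k\|\sigma_j\|_s\big)^{a_j}. \tag{4}
$$

We have $\|\sigma\|_s=\sup_q|\int q\,d\sigma|$, where $q(\theta)$ is the expectation of a function of the $s$ trials bounded by one. Each such $q$ is a trigonometric polynomial of degree at most $s$. Since $|1+\sin z|+|1-\sin z|=2\cosh(\operatorname{Im}z)$,

$$
|q(z)|\le e^{s(\operatorname{Im}z)^2/2}. \tag{5}
$$

Shifting the contour bounds the Fourier coefficient of $q$ at frequency $\xi$ by $e^{-\xi^2/(2s)}$. If $\hat\sigma$ vanishes on $[-1/\ell,1/\ell]$, it follows that

$$
\|\sigma\|_s\le2s\,\|\sigma\|\,e^{-1/(2s\ell^2)}. \tag{6}
$$

*Proof of Lemma 7.* Let $\alpha$ be the largest integer with $11^\alpha\le K^{\delta/6}$. Put $\ell=\min\{1,c_0\sqrt{\alpha/s}\}$, where $c_0\le1/2$ will be small.

Consider Lagrange extrapolation to the point $\ell$ from the nodes $-j\ell/\alpha$, $0\le j<\alpha$. The absolute values of its weights sum to at most $(4\alpha)^{\alpha-1}/(\alpha-1)!\le11^\alpha/4$. Normalizing the extrapolation error gives a difference $\sigma=\mu_1-\mu_0$ of probability measures that annihilates polynomials of degree below $\alpha$. Both measures are supported on $[-\ell,0]$, except for an atom of $\mu_1$ at $\ell$ of mass $a\ge11^{-\alpha}$.

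Apply (5) and Cauchy's estimate on the circle of radius $\sqrt{\alpha/s}$ to the Taylor remainder of $q$. This gives $\|\sigma\|_s\le4(c_0\sqrt e)^\alpha$. For $c_0$ small in terms of $\delta$, the right side is at most $1/(2k)$.

Suppose $b\le(\sin\ell)/40$. By (3),
$$G(t)=\frac1{\sin\ell}\int u\,d(\mu_0+t\sigma)^{\otimes k}$$
is within $1/20$ of $1-(1-at)^k$ on $[0,1]$. By (4), its coefficient of $t^j$ is at most $C\sqrt s\,e^{3s}2^{-j}$ in modulus. Some truncation $P$ of degree $O(s)$ is therefore within $1/10$ of $1-(1-at)^k$.

We have $|P|\le1.1$ on $[0,1]$ and $P(1/(ak))-P(0)\ge0.4$. Markov's inequality gives $ak\le Cs^2\le CK^{1-\delta/3}$. But $ak\ge K^{1-\delta/6}/2$, a contradiction for large $K$. Hence $b>(\sin\ell)/40$. □

*Proof of Lemma 8.* Put $d=c_0\sqrt K$ and $\varepsilon=\sqrt d/s$, where $c_0\le1$ is chosen at the end. The constants below do not depend on $c_0$. We take $K$ large in terms of $c_0$ and $\delta$. Then $s$ is large, $d\ge1$, and $1/s\le\varepsilon\le s^{-1/2-\delta/4}$.

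**Perturbations at many scales.** Set

$$
\alpha=\lceil200/\delta\rceil,\qquad L_j=2^{2^j},\qquad\ell_j=\varepsilon L_{j+1},\qquad T_j=L_j^{20},\qquad T_{-1}=0 .
$$

Let $J$ be largest with $L_{J+1}\le s^{\delta/8}$. Then $L_{J+1}>s^{\delta/16}$, $J=O(\log\log s)$, and $s\ell_j^2\le s^{-\delta/4}$ for $j\le J$.

Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$, and put $\kappa_\ell(x)=\kappa(x/\ell)/\ell$. For a positive measure $\nu$ on $(0,\infty)$, define

$$
\mathcal D\nu=\int\sum_{i=0}^\alpha(-1)^i\binom\alpha i\delta_{(1-i)x}\,d\nu(x).
$$

This measure agrees with $\nu$ on $(0,\infty)$. It also satisfies

$$
\int(\ell+|\theta|)^\alpha\,d|\mathcal D\nu*\kappa_\ell|\le C\int x^\alpha\,d\nu. \tag{7}
$$

It suffices to check (7) for $\nu=\delta_x$. If $x>\ell$, bound each term separately. If $x\le\ell$, the convolution is an $\alpha$-th finite difference of $\kappa_\ell$. Up to sign, it equals $x^\alpha$ times an average of translates of $\kappa_\ell^{(\alpha)}$ by at most $\alpha\ell$, and (7) follows by scaling.

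Starting from $\nu_0=\delta_\varepsilon$, let
$$\sigma_j=\mathcal D\nu_j-\mathcal D\nu_j*\kappa_{\ell_j},$$
and let $\nu_{j+1}$ be the restriction of $|\mathcal D\nu_j*\kappa_{\ell_j}|$ to $(0,\infty)$. Then $\hat\sigma_j$ vanishes on $[-1/\ell_j,1/\ell_j]$, and $\sigma_j\ge\nu_j-\nu_{j+1}$ on $(0,\infty)$. Induction using (7) gives

$$
\int(L_j+|\theta|/\varepsilon)^\alpha\,d(\nu_j+|\sigma_j|)\le C^{j+1}.
$$

This has three consequences, for a constant $\Lambda\ge1$ and large $s$:

$$
\sum_{j\ge0}T_j\int(1+\theta^2/\varepsilon^2)\,d(\nu_j+|\sigma_j|)\le\sum_{j\ge0}C^{j+1}L_j^{22-\alpha}\le\Lambda, \tag{8}
$$

$$
T_J\|\nu_{J+1}\|\le C^{J+2}L_{J+1}^{10-\alpha}\le s^{-10}, \tag{9}
$$

$$
\sum_{j\le J}T_j|\sigma_j|\big((-\infty,-\pi)\big)\le(J+1)T_JC^{J+1}\varepsilon^\alpha\le s^{-10}. \tag{10}
$$

**A family of almost positive measures.** Restrict $\Lambda^{-1}\sum_{j\le J}T_j|\sigma_j|$ to $(-\infty,0]$, and add an atom at zero to obtain a probability measure $\mu$. For $\mathbf t=(t_0,\dots,t_J)$, define

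$$
\mu_{\mathbf t}=\mu+\frac1\Lambda\sum_{j\le J}t_j\sigma_j,\qquad H(\mathbf t)=\frac1\varepsilon\int u\,d\mu_{\mathbf t}^{\otimes k},\qquad G(t)=H(t,\dots,t).
$$

Let $\Omega$ be the set where $0\le t_0\le\dots\le t_J$ and $t_j\le T_j$ for all $j$. On $\Omega$, the measure $\mu_{\mathbf t}$ has total mass one and is nonnegative on $(-\infty,0]$. Summation by parts gives

$$
\Lambda\mu_{\mathbf t}\ge t_0\delta_\varepsilon-t_J\nu_{J+1}\quad\text{on }(0,\infty).
$$

Adding $t_J\nu_{J+1}/\Lambda$ and normalizing therefore gives a probability measure $\bar\mu_{\mathbf t}$. By (9), $\|\bar\mu_{\mathbf t}-\mu_{\mathbf t}\|\le2s^{-10}$. Since $k\le s^2$ and $1/\varepsilon\le s$, replacing $\mu_{\mathbf t}$ by $\bar\mu_{\mathbf t}$ changes $H$ by $o(1)$.

For independent $\theta_1,\dots,\theta_k$ with law $\bar\mu_{\mathbf t}$, (10) gives

$$
\mathbb E\max_j(\sin\theta_j)_+\le\Big(k\int_{\theta>0}\theta^2\,d\bar\mu_{\mathbf t}\Big)^{1/2}+2ks^{-10}.
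$$

By (8), the integral is at most $\varepsilon^2$ on $\Omega$. It is at most $t\varepsilon^2$ when all $t_j$ equal $t\in[0,1]$. When all $t_j$ equal $1/k$, the atom at $\varepsilon$ has mass at least $1/(2\Lambda k)$. The expected maximum is then at least $c_1\varepsilon$, where $c_1=1/(8\Lambda)$.

Suppose now that $b\le c_1\varepsilon/40$. By (3), we have $|H|\le2\sqrt k$ on $\Omega$, and

$$
|G(t)|\le\sqrt{kt}+c_1/10\quad(0\le t\le1),\qquad G(1/k)\ge9c_1/10. \tag{11}
$$

**Bounding the degree of $G$.** Put $x_j=kT_j\|\sigma_j\|_s/\Lambda$. By (6) and (8), $x_j\le e^{-1/(4s\ell_j^2)}$ for large $s$. Let $D_j=\lceil24s^2\ell_j^2\rceil\le25dL_j^4$, so that $x_j^{D_j}\le e^{-6s}$.

Form $\tilde H$ by deleting from $H$ every monomial whose degree in some $t_j$ exceeds $D_j$. On the complex polydisc $|t_j|\le T_j$, (4) gives

$$
|H-\tilde H|\le\frac{e^{3s}}\varepsilon\Big(\sum_jx_j^{D_j}\Big)\prod_j(1-x_j)^{-1}=o(1).
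$$

The box $\prod_j[T_{j-1},T_j]$ lies in $\Omega$, so $|\tilde H|\le3\sqrt k$ on this box.

By Bernstein's growth inequality, a polynomial of degree $D$ bounded by one on $[x,y]$ has modulus at most $\exp\big(2D\sqrt{|z-x|/(y-x)}\big)$ at $z\in\mathbb C$. For $|z|\le2$, we have $|z-T_{j-1}|/(T_j-T_{j-1})\le4L_j^{-10}$. Applying the inequality to one variable at a time gives

$$
|G(z)|\le4\sqrt k\,\exp\Big(4\sum_jD_jL_j^{-5}\Big)\le4\sqrt k\,e^{100d}\qquad(|z|\le2).
$$

Hence a Taylor polynomial $P$ of $G$, of degree $n\le C(d+\log k)$, is within $c_1/10$ of $G$ on $[0,1]$.

**The contradiction.** Consider the odd polynomial $U(x)=(P(x^2)-P(0))/x$. By (11),

$$
|U(x)|\le2\sqrt k\quad(k^{-1/2}\le|x|\le1),\qquad U(k^{-1/2})\ge c_1\sqrt k/2 .
$$

Bernstein's derivative inequality for $U(\sin\theta)$ gives $|U(x)|\le\pi n|x|\max_{[-1,1]}|U|$. If $\pi n<\sqrt k$, the maximum cannot be attained in $|x|\le k^{-1/2}$, so it is at most $2\sqrt k$. Taking $x=k^{-1/2}$ then gives $c_1\sqrt k/2\le2\pi n$.

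In either case $n\ge c_1\sqrt k/(4\pi)$. This contradicts $n\le C(c_0\sqrt K+\log K)$ when $c_0$ is small and $K$ is large. Therefore $b>c_1\varepsilon/40$, which is a constant multiple of $K^{1/4}/s$. □

## C Proof of Theorems

*Proof of Theorem 1.* (a) Conditional independence gives $\mathbb E\langle h(Z_1),h(Z_2)\rangle=\mathbb E\|m(V)\|_2^2$. This cross-product identity is also the starting point of [10]. The coordinates of $m$ lie in $[-1,1]$ and sum to zero, so

$$
\frac{\|m\|_2^2}{2K}\le\frac{\|m\|_1}{2K}\le\max_km_k\le\|m\|_2 .
$$

Let $Q_K$ be the criterion $Q$ at fixed $K$. Lemma 1 and Jensen's inequality give $Q_K/(2K)\le\Delta_K\le\sqrt{Q_K}$ for every $K$. Both assertions follow.

(b) For $h(i,j)=e_j-e_i$, we have $0\le M\le1$. Lemmas 5 and 6 give a polynomial of degree $s$ that is uniformly within $C/s$ of $M$, with $C$ independent of $K$. Define $\Phi_{K,s}$ to be its symmetric kernel. Conditioning on $V$ shows that, for all $f$ and $g$,

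$$
\big|\mathbb E\,\Phi_{K,s}(Z_1,\dots,Z_s)-\mathbb E\max_km_k(V)\big|\le C/s .
$$

Take the infimum over $f$ and the suprema over $g$ and $K$, and apply Lemma 1. The regret bound follows because the minimized criterion is uniformly within $C/s$ of $\operatorname{Reg}$.

(c) We use the moment-matching device of [25, 26]. The duality argument in Lemma 2, followed by symmetrization, gives symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $s$ moments and $\int|x|\,d(\nu_1-\nu_0)=2E_s$.

Let $V=(U_A,U_B)$ have law $\nu_0\otimes\nu_1$ in one population and $\nu_1\otimes\nu_0$ in the other. Given $V$, let $X^A$ and $X^B$ be independent signs with means $U_A$ and $U_B$. The two pilot laws coincide.

For any $g$, the constant randomized classifier $f=(g(1)+g(-1))/2$ gives $\max_km_k\le|U_B|/2$. Hence $\Delta(A,B)\le\mathbb E|U_B|/2$. The task $Y=\operatorname{sign}U_B$, with a fair coin at zero, attains this bound. In the same way, $\Delta(B,A)=\mathbb E|U_A|/2$.

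Thus $\Delta(A,B)$ differs by $E_s$ between the populations. With $\Psi=\{A,B\}$, the difference $\operatorname{Reg}(A)-\operatorname{Reg}(B)$ equals $E_s$ in one population and $-E_s$ in the other. Any rule picks the worse design with probability at least $1/2$ in one of them. □

*Proof of Corollary 1.* Lemma 1 uses only convexity of the set of randomized classifiers, so Theorem 1(b) holds for the restricted sets. Each empirical mean in $\hat R_s$ is a convex combination of empirical means in which a deterministic pair of classifiers is assigned to each session. There are at most $N^{2s}$ such assignments. By (1), the summands are bounded by $C(2e)^s$. Hoeffding's maximal inequality bounds the expected largest deviation by $C(2e)^s\sqrt{s\log(2N)/n}$. This also bounds $\mathbb E\max_{A,B}|\hat R_s-R_s|$, and the result follows as in Theorem 1(b). □

*Proof of Theorem 2.* By Lemma 2, $\rho=2b$ and $\rho(2,s)=E_s$. Lemma 4 with $v=1$, together with Lemma 6, gives $b\le CK^{1/4}/s$. The largest empirical mean has bias at most $\sqrt{(\log K)/(2s)}$ by Hoeffding's maximal inequality. The constant polynomial $1/2$ gives $b\le1/2$. The lower bounds are Lemmas 7 and 8. □

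## D Bibliography

1. S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, Consortium for Reliability and Reproducibility, C. E. Priebe, J. T. Vogelstein. Optimal design for discovery science: applications in neuroimaging. Manuscript, 2016.
2. E. W. Bridgeford et al. Eliminating accidental deviations to minimize generalization error and maximize replicability: applications in connectomics and genomics. *PLoS Computational Biology*, 2021.
3. Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911.
4. E. S. Finn, M. D. Rosenberg. Beyond fingerprinting: choosing predictive connectomes over reliable connectomes. *NeuroImage*, 2021.
5. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.
6. L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 1964.
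7. B. van Rooyen, R. C. Williamson. Le Cam meets LeCun: deficiency and generic feature learning. arXiv:1402.4884.
8. M. Darrin et al. When is an embedding model more promising than another? arXiv:2406.07640.
9. A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393.
10. Z. Zheng, Y. Wang. Replication and adaptive sampling in tests for representation loss. arXiv:2612.49824.
11. K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
12. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
13. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
14. M. Berta, L. Gavalakis, I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
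15. S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Mathematica*, 1914.
16. D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.
17. R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
18. K. I. Babenko. Best approximations to a class of analytic functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 1958.
19. P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
20. A. Ambainis. Quantum search with variable times. *Theory of Computing Systems*, 2010.
21. J. van Apeldoorn. Quantum probability oracles and multidimensional amplitude estimation. *TQC*, 2021.
22. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
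23. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
24. K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.
25. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
26. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
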